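# How Long Must a Delay Be? Exact Rates for the Refresh Schedule of Anon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Anon optimizer stabilizes any real adaptivity $\gamma$ by freezing its pre-conditioner between refreshes. Geometric refreshes are known to converge, and refreshing at every step can fail. We determine what happens in between. We consider Anon without its later guard, with fixed $\gamma\ne0$, constant momentum, learning rate $\eta_0/\sqrt t$, bounded gradients and fixed dimension $d\ge3$. Let $n_k$ count the refreshes in $[k^2,(k+1)^2)$ up to time $T$. For every schedule, the worst-case convex regret on bounded domains has order $\sqrt T+\sum_k k\,\mathbb I_{n_k>0}$. The worst-case sum of expected squared gradient norms on bounded smooth objectives has order $\sqrt T+\sum_k n_k^2/k$. For stochastic convex problems on bounded domains with refresh times $\lceil j^q\rceil$, $q\ge1$, the worst-case average error has order $T^{-(q-1)/(2q)}$. Constants may depend on the fixed hyperparameters. In particular, smooth problems tolerate order $T^{3/4}$ refreshes at no cost in rate, and no more, while the optimal convex rate requires a delay proportional to $T$.

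## 1 Introduction

Adaptive optimizers such as Adam (Kingma & Ba, 2015) rescale each coordinate using its recent gradients. Reacting too quickly can prevent convergence (Reddi et al., 2018; Heilman & Mohanty, 2026). The running maximum of AMSGrad restores convergence, but it never releases an old spike. Zhang et al. (2026a) offered a third option in their optimizer Anon. Its Incremental Delay Update (IDU) lets the pre-conditioner move in either direction, but only at steps $1,2,4,8,\dots$

Under this schedule, the pre-conditioner can stay frozen for half of the run. The revised analysis of Zhang et al. (2026b) shows that the delay cannot simply be removed. Its counterexamples recompute the pre-conditioner at every step, however, and do not cover intermediate schedules. This leaves a basic question: *how far can the delays of IDU be shortened, and what does each schedule cost?*

The answer depends on the problem class. It is simplest to state in terms of *epochs*, which are stretches of time over which the learning rates sum to a constant. In online optimization, a single refresh can spoil an entire epoch. In smooth optimization, the cost is quadratic in the number of refreshes per epoch. Stochastic convex optimization follows a third law.

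For bounded gradients, $\gamma\neq0$ and learning rate $\eta_0/\sqrt t$, we make three contributions.

- **Exact rates for every schedule.** We give matching upper and lower bounds in both settings studied by Zhang et al. (2026a), online convex and bounded smooth non-convex. The constants do not depend on the schedule.
- **A separate rate for stochastic convex problems.** On bounded domains, every power schedule with growing gaps converges, including those with linear worst-case regret. We find the exact exponent.
- **A limit beyond IDU.** Consider any bounded element-wise pre-conditioner that depends only on gradient magnitudes and responds to a change of scale within $M$ steps. It has error $\Omega(M^{-1/2})$ on a constrained stochastic convex problem, for every non-increasing learning rate.

## 2 Preliminaries

### 2.1 The Frame of Optimizers and IDU

We use the frame of Zhang et al. (2026a). Starting from $m_0=0$ and $\theta_1\in\mathcal F$,

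$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad 
\theta_{t+1}=\Pi_{\mathcal F,V_t^{-1}}(\theta_t-\alpha_tV_tm_t). \tag{1}
$$

Here $V_t$ is diagonal with entries $1/\psi_t(g_{1:t,i})$, and $\psi_t$ is the pre-conditioner. The projection uses the norm $\|u\|_{V^{-1}}^2=u^\top V^{-1}u$. Unless stated otherwise,

$$
\alpha_t=\frac{\eta_0}{(1-\beta_1^t)\sqrt t},
$$

which is the learning rate $\eta_0/\sqrt t$ with the momentum bias correction included.

A *schedule* is a deterministic sequence of refresh times $1=a_1<a_2<\cdots$, with $a_0=0$. On the *block* $I_j=[a_j,a_{j+1})$, Anon uses $\psi_t(x)^2=P_j$, where

$$
\sigma_j=\epsilon+\mathit{EMA}(x^2_{a_{j-1}+1:a_j};\beta_2),\qquad 
P_1=\sigma_1^\gamma,\qquad P_j=\beta_3P_{j-1}+(1-\beta_3)\sigma_j^\gamma. \tag{2}
$$

The weights of $\mathit{EMA}$ are proportional to $\beta_2^{a_j-s}$ and sum to one. We fix $\gamma\ne0$, $\epsilon,\eta_0>0$, $\beta_1,\beta_2\in[0,1)$ and $\beta_3\in(0,1)$.

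Zhang et al. (2026b) add a guard that shrinks large updates between refreshes. With bounded gradients and a large enough threshold, the guard never acts and their pre-conditioner is again (2).

### 2.2 Three Measures of Convergence

Fix $d\ge3$ and assume $\|g_t\|_\infty\le3$. Write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$. In the two convex settings, $\mathcal F$ ranges over closed convex subsets of $[0,1]^d$. Each supremum below is over all problems and starting points in the class.

- **Online convex.** $\mathrm{Reg}_T=\sup\sum_{t\le T}[f_t(\theta_t)-f_t(z)]$, for convex $f_t$, $g_t\in\partial f_t(\theta_t)$ and $z\in\mathcal F$.
- **Stochastic convex.** $\mathrm{Err}_T=\sup\sum_{t\le T}\mathbb E[f(\theta_t)-\min_{\mathcal F}f]$, for convex $f$ and $\mathbb E_tg_t\in\partial f(\theta_t)$.
- **Smooth non-convex.** $\mathrm{Grad}_T=\sup\sum_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2$, for $\mathcal F=\mathbb R^d$, $0\le f\le2$, $1$-Lipschitz $\nabla f$ and $\mathbb E_tg_t=\nabla f(\theta_t)$.

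Linearizing the losses gives $\mathrm{Err}_T\le\mathrm{Reg}_T$.

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d$ and the fixed hyperparameters. They do not depend on $T$ or on the schedule, except that results about $a_j=\lceil j^q\rceil$ allow dependence on $q$.

### 2.3 The Guarantees of Existing Analyses

Earlier analyses charge for each refresh separately. The bounds of Zhang et al. (2026a,b) take the form

$$
\mathrm{Reg}_T=O\Big(\sqrt T+\sum_{a_j\le T}\sqrt{a_j}\Big),\qquad
\mathrm{Grad}_T=O\Big(\sqrt T\Big(\ln T+\sum_{a_j\le T}a_j^{-1/2}\Big)\Big). \tag{3}
$$

The revised version proves the regret bound with constant momentum. For $m$ refreshes and a constant, horizon-tuned learning rate, it also gives an average squared gradient bound $O(T^{-1/2}+m/T)$. These arguments tolerate about $\sqrt T$ refreshes in the smooth setting. Its Corollary 6.3 proves online and smooth failure for $a_j=j$ and $\beta_2=0$.

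Other work studies related effects. Feinberg et al. (2023) give upper bounds for AdaGrad with skipped updates, where the pre-conditioner is monotone. AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024) use a short lag to decorrelate a gradient from its weight. Kim (2026) shows that long second-moment memory can slow Adam under rare large gradients. We know of no earlier matching bounds for general IDU schedules.

## 3 Extend to All Refresh Schedules

Define the $k$-th *epoch* as $J_k=[k^2,(k+1)^2)$. Put $K=\lfloor\sqrt T\rfloor$, and let $n_k$ be the number of refresh times in $J_k\cap[1,T]$. An epoch has $2k+1$ steps, each of size $\alpha_t\asymp1/k$.

### 3.1 One Refresh Costs an Epoch

**Theorem 3.1 (Online convex optimization).** *In the setting of Section 2, for every schedule and every $T$, Anon satisfies*

$$
\mathrm{Reg}_T\asymp\sqrt T+\sum_{k\le K}k\,\mathbb I_{n_k>0}.
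$$

*The refresh term is attained by linear losses on a triangle.*

**Intuition.** The iterate moves along an edge of the triangle. The gradient component normal to that edge does not move the iterate, but it does enter the pre-conditioner. The adversary uses it to make a block slow when the loss pushes toward the optimum and fast when the loss pushes away. The proof is in Appendix C.

### 3.2 Smooth Objectives Pay Quadratically

**Theorem 3.2 (Non-convex stochastic optimization).** *In the setting of Section 2, for every schedule and every $T$, Anon satisfies*

$$
\mathrm{Grad}_T\asymp\sqrt T+\sum_{k\le K}\frac{n_k^2}{k}.
$$

*A single one-dimensional problem with i.i.d. additive noise attains the lower bound for all schedules and horizons.*

**Intuition.** Each refresh lets a few recent samples influence their own weights. Spread over an epoch, this biases the gradient by order $n_k/k$. The iterate settles where the true gradient balances that bias, so each step costs $(n_k/k)^2$. The proof is in Appendix D.

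### 3.3 Stochastic Convex Objectives and the Response Time

**Theorem 3.3 (Stochastic convex optimization).** *In the setting of Section 2, let $a_j=\lceil j^q\rceil$ with $q\ge1$. Then Anon satisfies*

$$
\mathrm{Err}_T\asymp T^{\frac12+\frac1{2q}}.
$$

The upper bound does not follow from regret, which is linear for $q\le2$. The lower bound uses only the following property of IDU, which says that nonzero adaptivity takes effect within a given time.

**Definition 3.4.** Let $\kappa,\rho>1$. Suppose that $\psi_t$ depends only on the magnitudes of its inputs. Consider histories with all magnitudes in $[\frac14,\frac74]$, and suppose that $1/\kappa\le\psi_t\le\kappa$ on them. We say that $\psi$ has *response time $M$ up to $T$* if the numbers $\frac12,\frac32$ can be labeled $\zeta(+1),\zeta(-1)$, in some order, so that for all such histories and $M\le t\le T$:

- if the last $M$ magnitudes are within $\frac14$ of $\zeta(+1)$, then $\psi_t(x)\ge\rho\,\psi_t(1,\dots,1)$;
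- if they are within $\frac14$ of $\zeta(-1)$, then $\psi_t(x)\le\psi_t(1,\dots,1)/\rho$.

**Theorem 3.5 (Lower bound from the response time).** *Let $\psi$ satisfy Definition 3.4. There is a stochastic convex problem on a polytope in $[0,1]^3$ such that, for every deterministic positive non-increasing sequence $(\alpha_t)$, the iterates of (1) satisfy*

$$
\mathbb Ef(\theta_t)-\min_{\mathcal F}f\ge\frac{c}{\sqrt M}\qquad\text{for all }t\le T.
$$

*The same bound holds for every deterministic convex combination of these iterates. The objective is a maximum of two linear functions, and $g_t$ is a fixed function of $\theta_t$ and an i.i.d. sample. The constant $c$ depends only on $\kappa,\rho,\beta_1$.*

**Intuition.** Consider a kink with slopes of order $M^{-1/2}$. Noise then keeps the iterate on one side of the kink for much longer than $M$ steps, so the pre-conditioner has time to register which side it is on. The two sides get different step sizes, and the iterate is carried uphill along the kink. A smaller learning rate slows this drift and the descent by the same factor. Theorems 3.3 and 3.5 are proved in Appendices E and F.

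## 4 Comparison of Schedules

**Power schedules.** Let $a_j=\lceil j^q\rceil$. For $q\le2$ and large $k$, we have $n_k\asymp k^{2/q-1}$. For $q>2$, late epochs contain at most one refresh. Substituting in the theorems gives Table 1.

*Table 1: The exponent $r$ in the average rate $T^{-r}$. The middle column ignores the logarithm in (3).*

| Setting | Guaranteed by (3) | Exact |
|---|---|---|
| Online convex | $\max\{0,\frac12-\frac1q\}$ | $\max\{0,\frac12-\frac1q\}$ |
| Stochastic convex | $\max\{0,\frac12-\frac1q\}$ | $\frac12-\frac1{2q}$ |
| Smooth non-convex | $\min\{\frac12,1-\frac1q\}$ | $\min\{\frac12,2-\frac2q\}$ |

**The refresh budget for smooth problems.** With $m=\sum_kn_k$, Cauchy–Schwarz and $n_k\le3k$ give $m^2/T\le\sum_kn_k^2/k\le3m$. Thus $\mathrm{Grad}_T/T\to0$ if and only if $m=o(T)$. The average rate $T^{-1/2}$ requires $m=O(T^{3/4})$, and $q=4/3$ attains this budget.

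**Timing matters for regret.** Regret is sublinear if and only if the set $\{k:n_k>0\}$ has density zero. The schedule $a_j=j^2$ has about $\sqrt T$ refreshes and linear regret. Refreshing at every step of the epochs $k=1,2,4,8,\dots$ also uses order $\sqrt T$ refreshes, yet has regret $\Theta(\sqrt T)$. Bound (3) is linear for both.

**Long delays are necessary for convex problems.** If all blocks within $[1,T]$ have length at most $B$, Anon has response time $O(B)$ by Lemma B.1. Theorem 3.5 gives $\mathrm{Reg}_T\ge\mathrm{Err}_T\ge cT/\sqrt B$ for every non-increasing learning rate. An $O(\sqrt T)$ guarantee therefore requires $B=\Omega(T)$, as in the doubling schedule.

## 5 Conclusion

At learning rate $\eta_0/\sqrt t$, we determined the worst-case cost of every IDU schedule for online convex and bounded smooth problems, and of power schedules for stochastic convex problems. Doubling is far more conservative than smooth objectives require. For the optimal convex rate its longest delay has the right order, and no pre-conditioner covered by Definition 3.4 can keep that rate with response time $o(T)$.

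# Appendix

## A Limitations and Future Work

Our bounds are sharp in $T$ and the schedule. We do not optimize their dependence on $\gamma$, $\epsilon$, $d$ or the averaging parameters, and we do not analyze an active guard or weight decay.

The convex lower bounds use a constraint that is not axis-aligned, and their instances may depend on the horizon. Theorem 3.5 uses an unbiased subgradient oracle, which we do not claim arises from convex sample losses. An exact stochastic convex formula for irregular schedules remains open.

## B Auxiliary Lemmas

Write $\beta=\beta_1$ and $\beta'=\beta/(1-\beta)$, with the convention $0^0=1$. For any sequence $(u_t)$, put $\bar u_t=(1-\beta)\sum_{s\le t}\beta^{t-s}u_s$. Let $\operatorname{clip}$ denote projection onto $[0,1]$. Following Alacaoglu et al. (2020), we treat constant momentum through the identity

$$
g_t=m_t+\beta'(m_t-m_{t-1}). \tag{4}
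$$

The default step sizes are decreasing and satisfy $\alpha_t\asymp t^{-1/2}$ and $\alpha_{t-1}-\alpha_t\le C\alpha_t^2$.

**Lemma B.1.** *On histories bounded by $3$, the pre-conditioner (2) has the following properties.*

1. *$c\le\psi_t\le C$ and $|\psi_t(x)-\psi_t(x')|\le C\|x-x'\|_\infty$.*
2. *$\operatorname{sgn}(\gamma)\psi_t$ is non-decreasing in every $\sigma_i$. For $t\in I_j$, raising $\sigma_j$ by $u$ raises it by at least $cu$. The weight of $x_{a_j}^2$ in $\sigma_j$ is at least $1-\beta_2$.*
3. *If $|I_j\cap[1,T]|\le B$ for all $j$, then $\psi$ has response time at most $CB$ up to $T$, with $\zeta(e)=1+e\operatorname{sgn}(\gamma)/2$ and constant $\kappa,\rho$.*

*Proof.* Each $\sigma_i$ lies in $[\epsilon,9+\epsilon]$, where $u^\gamma$ and the magnitude of its derivative are bounded above and away from zero. Also, $P_j$ is a convex combination of the $\sigma_i^\gamma$, with weight at least $1-\beta_3$ on $i=j$. This gives parts 1 and 2.

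For part 3, let $M=(n+1)B$ and $t\in I_j$ with $M\le t\le T$. Then $j>n$, and $\sigma_{j-n+1},\dots,\sigma_j$ are computed from the last $M$ inputs. If their magnitudes are within $\frac14$ of $\zeta(e)$, each of these terms satisfies $e(\sigma_i^\gamma-(1+\epsilon)^\gamma)\ge c$. Hence

$$
e\big(P_j-(1+\epsilon)^\gamma\big)\ge c(1-\beta_3^n)-C\beta_3^n\ge c/2
$$

for a large constant $n$. Finally, $\psi_t(1,\dots,1)^2=(1+\epsilon)^\gamma$. ∎

**Lemma B.2.** *Run (1) on $\mathcal D=\{(u_1,u_2):0\le u_2\le u_1\le1\}$ from a point $(x_1,x_1)$. Suppose $g_t=(\zeta_t+\nu_t,-\zeta_t+\nu_t)$ with $|\nu_t|<\zeta_t$. Then $\theta_t=(x_t,x_t)$, where*

$$
x_{t+1}=\operatorname{clip}(x_t-\alpha_th_t\bar\nu_t),\qquad 
h_t=\frac{2}{\psi_t(g_{1:t,1})+\psi_t(g_{1:t,2})}.
$$

*Proof.* Since $m_{t,1}>0>m_{t,2}$, the point $z$ before projection has $z_1<z_2$. If $u\in\mathcal D$ has $u_1>u_2$, then $u_1>z_1$ or $u_2<z_2$. Slightly decreasing $u_1$ or increasing $u_2$, respectively, stays feasible and moves closer to $z$. So the projection lies on the diagonal. Minimizing the weighted distance there gives the formula. ∎

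**Lemma B.3.** *For $z\in\mathcal F$, put $u_t=\langle m_{t-1},\theta_t-z\rangle$. Then $|u_t|\le C\|\theta_t-z\|$, and Anon satisfies*

$$
2\alpha_t\langle g_t,\theta_t-z\rangle\le
\|\theta_t-z\|_{V_t^{-1}}^2-\|\theta_{t+1}-z\|_{V_t^{-1}}^2
+2\beta'\alpha_t(u_{t+1}-u_t)+C\alpha_t^2. \tag{5}
$$

*Proof.* The projection is non-expansive in its own norm. So $2\alpha_t\langle m_t,\theta_t-z\rangle$ is at most the difference of squared distances plus $C\alpha_t^2$, and $\|\theta_{t+1}-\theta_t\|\le C\alpha_t$. The latter gives $\langle m_t-m_{t-1},\theta_t-z\rangle=u_{t+1}-u_t+O(\alpha_t)$. Now apply (4). ∎

**Lemma B.4.** *Let $X$ be a sum of martingale differences bounded by $C\alpha_i$, with conditional variances at least $c\alpha_i^2$. Put $\Gamma=\sum\alpha_i^2$. Then $\mathbb EX^2\asymp\Gamma$, $\mathbb E|X|\ge c'\sqrt\Gamma$ and $\mathbb P(X\ge c'\sqrt\Gamma)\ge c'$ for a constant $c'>0$.*

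*Proof.* Orthogonality gives the second moment, and Azuma's inequality gives $\mathbb EX^4=O(\Gamma^2)$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Apply the Paley–Zygmund inequality to $X_+$, whose mean is $\mathbb E|X|/2$. ∎

## C Proof of Theorem 3.1

**Upper bound.** An epoch $J_k$ containing a refresh contributes at most $Ck$, since each step contributes at most $C$.

Group the other epochs into maximal runs, truncated at $T$. On a run $[r,s]$ the matrix $V_t$ is constant. Dividing (5) by $2\alpha_t$ and summing bounds the regret on the run by

$$
C/\alpha_s+C+C\sum_{t\le s}\alpha_t\le C\sqrt s.
$$

Either $s=T$, or the run is followed by an epoch $J_k$ with $n_k>0$ and $\sqrt s\le k$. Different runs are followed by different epochs, which proves the upper bound.

**Reduction of the lower bound.** Losses $\pm x$ on $[0,1]$ with independent fair signs give the standard bound $\mathrm{Reg}_T\ge c\sqrt T$. Here and below, unused coordinates receive zero gradients.

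In this proof, truncate the blocks at $T$. Let $B_j$ be the length of $I_j$ and $\ell_j$ its last step. Put

$$
Q=\sum_j\min\{B_j,\sqrt{\ell_j}\}.
$$

Mark a step $t\in I_j$ if $\ell_j-t+1\le\sqrt{\ell_j}$. At most $Q$ steps are marked. If $a\in J_k$ is a refresh time, the $k-1$ steps preceding it are marked, because their blocks end in $[(k-1)^2,a-1]$. These steps lie in $J_{k-1}\cup J_k$. Therefore $2Q\ge\sum_k(k-1)\mathbb I_{n_k>0}$, and it suffices to prove

$$
\mathrm{Reg}_T\ge cQ-C\sqrt T. \tag{6}
$$

**Construction.** Let $e_1,e_2,\dots$ be independent fair signs, and let $b,\delta\in(0,\frac18]$ be small constants. Set

$$
\mu_j=\delta\min\{1,\sqrt{\ell_j}/B_j\},\qquad
\nu_t=\mu_j(e_j+b)\ \ (t\in I_j),\qquad
\zeta_t=\zeta(e_j)\ \ (a_{j-1}<t\le a_j),
$$

with $\zeta(\cdot)$ as in Lemma B.1. Use the linear losses with the gradients of Lemma B.2, and start at $x_1=1$. The constants $c,C$ below do not depend on $b$ or $\delta$.

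We have $\sum_j\mu_jB_j=\delta Q$. Also, $x_{a_j}$ is a function of $e_1,\dots,e_{j-1}$, because $e_j$ enters neither $h_t$ nor $\bar\nu_t$ before step $a_j$.

For $t\in I_j$ we have $|\bar\nu_t|\le2\mu_j+2\delta\beta^{t-a_j+1}$. Moreover, $\sum_{t\in I_j}\alpha_t\le CB_j/\sqrt{\ell_j}$. Thus the total movement in any block is at most $C\delta$, and

$$
|x_t-x_{a_j}|\le C\delta(1+t-r)\qquad(r\in I_j,\ t\ge r). \tag{7}
$$

**The pre-conditioner reverses the mean drift.** Define

$$
H_j=\sum_{r\in I_j}\sum_{t=r}^T(1-\beta)\beta^{t-r}h_t\le CB_j.
$$

Let $h_t^0=1/\psi_t(\zeta_{1:t})$. By Lemma B.1, $|h_t-h^0_t|\le C\delta$, and $h_t^0$ is non-increasing in $e_j$. For $t\in I_j$, changing $e_j$ from $-1$ to $+1$ lowers $h_t^0$ by at least $c$. Use this strict decrease for the terms $t=r$, and monotonicity for the others. We get

$$
\mathbb E[(e_j+b)H_j\mid e_1,\dots,e_{j-1}]\le(-c+C\delta+Cb)B_j\le-c_1B_j \tag{8}
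$$

for a constant $c_1>0$ and all sufficiently small $b,\delta$.

**The iterate stays far from the origin.** Put $z_t=1-x_t$ and $Z=\sum_j\mu_jB_j\,\mathbb Ez_{a_j}$. Expand $\bar\nu_t$, and replace $z_t$ by $z_{a_j}$ in the terms coming from $I_j$. By (7) and (8),

$$
\mathbb E\sum_th_t\bar\nu_tz_t\le-c_1Z+C\delta^2Q.
$$

On the other hand, $z_{t+1}^2\le(z_t+\alpha_th_t\bar\nu_t)^2$. Divide by $2\alpha_t$ and sum. Since $|\bar\nu_t|\le2\delta$ and $\sum_t|\bar\nu_t|\le2\delta Q$,

$$
\sum_th_t\bar\nu_tz_t\ge-\frac1{2\alpha_T}-C\delta^2Q.
$$

Hence $Z\le C\sqrt T+C\delta^2Q$. Using (7) again, the expected regret against the origin is

$$
2\,\mathbb E\sum_t\nu_tx_t\ge2b(\delta Q-Z)-C\delta^2Q\ge(2b\delta-C\delta^2)Q-C\sqrt T.
$$

Fix $b$, and then take $\delta$ small compared with $b$. Some realization of the signs gives (6). ∎

## D Proof of Theorem 3.2

Write $\nabla_t=\nabla f(\theta_t)$ and $V_0=I$. Let $n[r,s)$ count the refreshes in $[r,s)$. By (4) and summation by parts,

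$$
\theta_s-\theta_r=-\sum_{t=r}^{s-1}\alpha_tV_{t-1}g_t+O\big(\alpha_r(1+n[r,s))\big). \tag{9}
$$

Indeed, $V_t=V_{t-1}$ except at refreshes, so the total variation of $\alpha_tV_t$ on the interval is $O(\alpha_r(1+n[r,s)))$.

**Upper bound.** Smoothness gives

$$
\alpha_t\langle\nabla_t,V_tm_t\rangle\le f(\theta_t)-f(\theta_{t+1})+C\alpha_t^2.
$$

As in Wang et al. (2021), boundedness of $f$ lets us divide by $\alpha_t$ before summing. This yields $\sum_t\langle\nabla_t,V_tm_t\rangle\le C\sqrt T$.

Put $u_t=\langle\nabla_t,V_{t-1}m_{t-1}\rangle$. By (4),

$$
\langle\nabla_t,V_{t-1}g_t\rangle
=\langle\nabla_t,V_tm_t\rangle+\beta'(u_{t+1}-u_t)+O(\alpha_t)+O(\|\nabla_t\|)\,\mathbb I_{t\text{ is a refresh}}.
$$

The conditional mean of the left side is at least $c\|\nabla_t\|^2$. Therefore

$$
\sum_{t\le T}\mathbb E\|\nabla_t\|^2\le C\sqrt T+C\sum_{a_j\le T}\mathbb E\|\nabla_{a_j}\|. \tag{10}
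$$

Let $k<K$ and $G_k=\sum_{t\in J_k}\mathbb E\|\nabla_t\|$. Split the sum in (9) into its conditional means and a martingale. For $r,s\in J_k$, this gives

$$
\mathbb E\|\theta_s-\theta_r\|\le\frac Ck\big(G_k+\sqrt k+n_k\big).
$$

For $a\in J_k$, average the inequality $\|\nabla_a\|\le\|\nabla_t\|+\|\theta_a-\theta_t\|$ over $t\in J_k$. It follows that $\mathbb E\|\nabla_a\|$ obeys a bound of the same form. By Young's inequality, epoch $k$ contributes to the right side of (10) at most

$$
\frac{Cn_k}{k}\big(G_k+\sqrt k+n_k\big)\le\frac12\sum_{t\in J_k}\mathbb E\|\nabla_t\|^2+C\Big(1+\frac{n_k^2}k\Big).
$$

Epoch $K$ contributes at most $Cn_K\le C\sqrt T$. Summing and rearranging proves the upper bound.

**Construction.** We use the two-point noise of Zhang et al. (2026b), which adapts the examples of Reddi et al. (2018) and Heilman & Mohanty (2026). Let the $\xi_t$ be independent, equal to $2$ with probability $\frac13$ and to $-1$ otherwise. For a small constant $\lambda\in(0,1]$, take

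$$
f(x)=\lambda(1-\cos x),\qquad g_t=\lambda\sin x_t+\xi_t,\qquad x_1=\pi/2.
$$

Write $v_t=1/\psi_t(g_{1:t})$ and $p_t=\mathbb E|\sin x_t|$.

**Every refresh adds a bias of the same sign.** Let $a$ be the last refresh at or before $t$. For $i>a$ we have $\mathbb E[v_t\xi_i]=0$. For $i\le a$, compare $v_t$ with $v_t^0=1/\psi_t(\xi_{1:t})$, which differs from it by $O(\lambda)$. Conditioning on all the noise except $\xi_i$ gives

$$
\mathbb E[v_t^0\xi_i]=\tfrac23\,\mathbb E\big[v_t^0|_{\xi_i=2}-v_t^0|_{\xi_i=-1}\big].
$$

By Lemma B.1, $-\operatorname{sgn}(\gamma)$ times this quantity is non-negative, and it is at least $c$ when $i=a$. For small enough $\lambda$,

$$
-\operatorname{sgn}(\gamma)\,\mathbb E[v_t\bar\xi_t]\ge\beta^{t-a}\big(c(1-\beta)-C\lambda\big)\ge c\,\mathbb I_{t=a}.
$$

The remaining part of $m_t$ is $O(|\sin x_t|+\alpha_t)$, because $\sum_{i\le t}\beta^{t-i}|x_t-x_i|\le C\alpha_t$. Thus

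$$
-\operatorname{sgn}(\gamma)\,\mathbb E[v_tm_t]\ge c\,\mathbb I_{t\text{ is a refresh}}-C(p_t+\alpha_t). \tag{11}
$$

**The bias forces a large gradient.** Let $\varphi(x)=\sin x\cos x$, so that $|\varphi(x)|\le|\sin x|$ and $\varphi'(x)=1-2\sin^2x$. Taylor's formula gives

$$
\mathbb E[\varphi(x_{t+1})-\varphi(x_t)]=-\alpha_t\mathbb E[v_tm_t]+O(\alpha_tp_t+\alpha_t^2).
$$

For $2\le k\le K-2$, let $A_k$ be the sum of $p_t$ over $J_{k-1}\cup J_k\cup J_{k+1}$. Choose $r\in J_{k-1}$ and $s\in J_{k+1}$, sum over $r\le t<s$, and apply (11):

$$
c\,n_k/k\le p_r+p_s+C(A_k+1)/k.
$$

Averaging over $r$ and $s$ yields

$$
n_k\le C(1+A_k). \tag{12}
$$

**The noise forces the term $\sqrt T$.** For the same $r,s$, let $X=\sum_{t=r}^{s-1}\alpha_tv_{t-1}\xi_t$. Lemma B.4 and $|\sin X|\ge|X|-X^2$ give $\mathbb E|\sin X|\ge c/\sqrt k-C/k$. Also, $|\sin(x_s-x_r)|\le|\sin x_s|+|\sin x_r|$. By (9),

$$
c/\sqrt k\le p_r+p_s+C(1+A_k+n_{k-1}+n_k+n_{k+1})/k.
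$$

Average over $r,s$ and use (12). For $3\le k\le K-3$,

$$
\sqrt k+n_k\le C(1+A_{k-1}+A_k+A_{k+1}).
$$

Square, divide by $k$, apply Cauchy–Schwarz and sum over $k$. Each epoch appears a bounded number of times, and $\lambda^2p_t^2\le\mathbb Ef'(x_t)^2$. Hence

$$
\sum_{k=3}^{K-3}\Big(1+\frac{n_k^2}k\Big)\le C\ln(2T)+C\sum_{t\le T}\mathbb Ef'(x_t)^2.
$$

For large $T$, this shows that the last sum is at least $c\sqrt T$. For bounded $T$, the same follows from $f'(x_1)=\lambda$. The logarithm and the omitted terms $n_k^2/k$ total $O(\sqrt T)$, so they can be absorbed. ∎

## E Proof of Theorem 3.3

**Lower bound.** Blocks within $[1,T]$ have length at most $CT^{1-1/q}$. Apply Lemma B.1 and Theorem 3.5, and sum over $t\le T$.

**Upper bound.** The case $q=1$ is trivial, so let $q>1$. On $I_j$,

$$
|I_j|\asymp j^{q-1},\qquad\alpha_t\asymp j^{-q/2},\qquad 
W_j:=\sum_{t\in I_j}\alpha_t\asymp j^{q/2-1},\qquad\sum_{t\in I_j}\alpha_t^2\le C/j.
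$$

Let $r\in I_j$, and let $z\in\mathcal F$ be determined by $g_1,\dots,g_{r-1}$. Sum (5) from $r$ to the end of the block. The distances telescope, since $V_t$ is constant.

Sum the momentum terms by parts. The interior terms total at most $C/j$, because $\alpha_{t-1}-\alpha_t\le C\alpha_t^2$. Young's inequality absorbs the two endpoint terms into the squared distances, at a further cost $C/j$. Taking expectations and using convexity gives

$$
2\sum_{t=r}^{a_{j+1}-1}\alpha_t\mathbb E[f(\theta_t)-f(z)]+c\,\mathbb E\|\theta_{a_{j+1}}-z\|^2
\le C\,\mathbb E\|\theta_r-z\|^2+C/j. \tag{13}
$$

Let $\theta^*$ be a minimizer, $F_t=\mathbb Ef(\theta_t)-f(\theta^*)$ and $U_j=W_j^{-1}\sum_{t\in I_j}\alpha_tF_t$. We use an earlier iterate as the comparator, as Shamir & Zhang (2013) do for SGD.

Choose the deterministic index $r\in I_j$ that minimizes $F_r$. With $z=\theta_r$, the sum in (13) is non-negative. Therefore

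$$
\mathbb E\|\theta_{a_{j+1}}-\theta_r\|^2\le C/j.
$$

Now apply (13) to the whole block $I_{j+1}$, with

$$
z=(1-j^{-1/2})\theta_r+j^{-1/2}\theta^*.
$$

We have $\mathbb E\|\theta_{a_{j+1}}-z\|^2\le C/j$ and $\mathbb Ef(z)-f(\theta^*)\le(1-j^{-1/2})U_j$. Thus

$$
U_{j+1}\le(1-j^{-1/2})U_j+C_1j^{-q/2}.
$$

Put $p=(q-1)/2$. Suppose that $U_j\le C_2j^{-p}$, with $C_2\ge2C_1$ and $j\ge4p^2$. Then

$$
U_{j+1}\le C_2j^{-p}\big(1-\tfrac12j^{-1/2}\big)\le C_2j^{-p}(1-p/j)\le C_2(j+1)^{-p}.
$$

Since $U_j\le C$, a large $C_2$ also covers the initial indices. Consequently

$$
\sum_{t\le T}F_t\le C\sum_{j\le T^{1/q}}j^{q-1}j^{-p}\le CT^{(q+1)/(2q)}.\qquad∎
$$

## F Proof of Theorem 3.5

In this appendix, constants depend only on $\kappa,\rho,\beta$. Enlarging $M$ by a constant factor, we may assume $\beta^M\le\frac14$. Set

$$
b=\frac{1-1/\rho}{4\kappa^2},\qquad N=AM,\qquad\Delta=\frac{\delta}{\sqrt N}.
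$$

The large integer $A$ is fixed in Step 2, and the small constant $\delta\le\frac18$ in Step 4. Until they are fixed, $c$ and $C$ do not depend on them.

**Construction.** Let $\mathcal F=\mathcal D\times[0,1]$, with points $(u_1,u_2,w)$ and $x=(u_1+u_2)/2$. Define

$$
f=\max_{e=\pm1}\big\{\Delta e(x-w)+\Delta bx+\zeta(e)(u_1-u_2)\big\}.
$$

The oracle selects a maximizing sign $e_t$, taking $+1$ in a tie. It returns the first two partial derivatives of that linear piece exactly. For the third, it returns a random sign $g_{t,3}$ with mean $-\Delta e_t$. This is an unbiased subgradient.

Put $S=2x+w\ge0$. Then $f(0)=0$, and on $\mathcal F$,

$$
f\ge\Delta(|x-w|+bx)\ge\Delta bS/3.
$$

Start at $(1,1,1)$. Since $S$ is linear, both claims of the theorem follow once we show $\mathbb ES_t\ge c$ for all $t\le T$.

**Step 1: drift and noise.** Lemma B.2 applies with $\nu_t=\Delta(e_t+b)/2$. Hence the iterates satisfy $u_1=u_2$, and $e_t=+1$ exactly when $x_t\ge w_t$. The third coordinate has the deterministic multiplier $\hat v_t=1/\psi_t(1,\dots,1)$.

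Let $\xi_t=-g_{t,3}-\Delta e_t$. These are martingale differences, bounded by $2$, with conditional variance at least $\frac12$. The updates are

$$
x_{t+1}=\operatorname{clip}(x_t-\alpha_th_t\bar\nu_t),\qquad 
w_{t+1}=\operatorname{clip}(w_t+s_t),\qquad s_t=\alpha_t\hat v_t(\Delta\bar e_t+\bar\xi_t).
$$

Before clipping, the increment of $S$ is $d_t+\alpha_t\hat v_t\bar\xi_t$, where

$$
d_t=\Delta\alpha_t\big[(\hat v_t-h_t)\bar e_t-bh_t(1-\beta^t)\big].
$$

Call $t$ *good* if $t\ge M$ and $e_{t-M+1}=\dots=e_t$, and *bad* otherwise. At a good step, $e_t\bar e_t\ge1-2\beta^M\ge\frac12$. Definition 3.4 also gives $e_t(\hat v_t-h_t)\ge(1-1/\rho)/\kappa$. With $c_0=(1-1/\rho)/(4\kappa)$,

$$
d_t\ge c_0\Delta\alpha_t\ \text{ at good steps},\qquad |d_t|\le3\kappa\Delta\alpha_t\ \text{ at all steps}. \tag{14}
$$

To separate the noise from the momentum, put $\chi_t=(1-\beta)\sum_{i=t}^T\beta^{i-t}\alpha_i\hat v_i$ and $L_t=\beta'\chi_t\bar\xi_{t-1}$. Monotonicity of $\alpha_t$ gives $\chi_t\asymp\alpha_t$ and $|L_t|\le C\alpha_t$ for $t\le T$, and $L_{T+1}=0$. Direct substitution shows

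$$
\alpha_t\hat v_t\bar\xi_t=\chi_t\xi_t+L_t-L_{t+1}. \tag{15}
$$

**Step 2: bad steps are rare.** Let $I=[p,p+N)\subset[1,T]$ and $\alpha=\alpha_p$. Assume $\alpha_{p+N-1}\ge\alpha/2$ and $\alpha\sqrt N\le1$. We show that, for large $A$,

$$
\mathbb E_p\sum_{t\in I}d_t\ge0. \tag{16}
$$

Put $y_t=w_t-x_t$. The displacement of a clipped walk is at most the largest absolute sum of its unclipped increments over a subinterval. For an upward displacement, this follows by starting from the last time the walk was at or below its initial value. The downward case is symmetric.

The variable $x$ moves by at most $C\Delta\alpha$ per step, and $\Delta\sqrt N\le1$. So (15) and Doob's inequality give, for $[i,i+n]\subset[p,p+N]$,

$$
\mathbb E_p\max_{l\le n}\big(|w_{i+l}-w_i|^2+|y_{i+l}-y_i|^2\big)\le C\alpha^2n. \tag{17}
$$

Let $\pi_t=w_{t+1}-w_t-s_t$ be the clipping correction. It satisfies $|\pi_t|\le(w_t+s_t-\frac12)^2-(w_{t+1}-\frac12)^2$. Summing gives

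$$
\sum_{t\in I}|\pi_t|\le|w_{p+N}-w_p|+\sum_{t\in I}(2w_t-1)s_t+\sum_{t\in I}s_t^2.
$$

Insert (15) in the middle sum. Its martingale part has mean zero, its drift part is $O(\Delta\alpha N)$, and its $L$ terms are $O(\alpha+N\alpha^2)$ by summation by parts. Since $N\alpha^2\le\alpha\sqrt N$,

$$
\mathbb E_p\sum_{t\in I}|\pi_t|\le C\alpha\sqrt N. \tag{18}
$$

We now bound the time spent near the kink by a discrete version of the local-time argument behind Tanaka's formula. The process $Y_t=y_t+L_t$ satisfies

$$
Y_{t+1}=Y_t+\chi_t\xi_t+\pi_t+O(\Delta\alpha).
$$

Let $R=(MN)^{1/4}\ge1$ and $\varphi(u)=\sqrt{u^2+R^2\alpha^2}$. This function is convex and $1$-Lipschitz, and $\varphi''\ge c/(R\alpha)$ for $|u|\le CR\alpha$. Hence

$$
\mathbb E_t\varphi(Y_t+\chi_t\xi_t)-\varphi(Y_t)\ge\frac{c\alpha}{R}\,\mathbb I_{|y_t|\le R\alpha}.
$$

Sum over $I$, using (17), (18) and the Lipschitz bound. We obtain

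$$
\mathbb E_p\#\{t\in I:|y_t|\le R\alpha\}\le CR\sqrt N=CA^{-1/4}N.
$$

A step $t\ge p+M-1$ of $I$ can be bad only if $|y_{t-M+1}|\le R\alpha$, or if $y$ moves by more than $R\alpha$ from $y_{t-M+1}$ by time $t$. By (17), the second event has probability at most $CM/R^2=CA^{-1/2}$. There are fewer than $N/A$ earlier steps in $I$.

The expected fraction of bad steps is therefore at most $CA^{-1/4}$. By (14), a large constant $A$ gives (16).

**Step 3: accumulated downward drift is small.** Let $[t_0,t)$ be an interval with $\Gamma:=\sum_{i=t_0}^{t-1}\alpha_i^2\le\frac14$. We claim that

$$
\mathbb E_{t_0}\max_{t_0\le r\le t}\Big(-\sum_{i=r}^{t-1}d_i\Big)\le C\delta\sqrt\Gamma. \tag{19}
$$

Cut the interval into pieces of length $N$, the last possibly shorter. For a piece $I$, put $\Gamma_I=\sum_{i\in I}\alpha_i^2$. By (14) and Cauchy–Schwarz, $\sum_{i\in I}|d_i|\le C\delta\sqrt{\Gamma_I}$. This bounds the contributions of the last piece and of the piece containing $r$.

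Call a full piece *regular* if its last step size is at least half its first. A regular piece has $N\alpha^2\le4\Gamma\le1$, so (16) applies to it. The conditionally centered drift sums of the regular pieces form a martingale with variance at most $C\delta^2\Gamma$. Doob's inequality bounds their contribution by $C\delta\sqrt\Gamma$.

It remains to consider the irregular full pieces. The first has $\Gamma_I\le\Gamma$. Comparing with that piece shows that the second starts with a step size at most $\sqrt{\Gamma/N}$. From then on, the starting step size at least halves from one irregular piece to the next. So their values of $\sqrt{\Gamma_I}$ sum to at most $3\sqrt\Gamma$, which proves (19).

**Step 4: conclusion.** Fix $t\le T$ and small constants $\Gamma_0\le\frac14$ and $\tau\le\frac12$. Let $t_0\in[1,t]$ be the smallest index such that $\Gamma\le\Gamma_0$ and $\alpha_i\le\tau\sqrt{\Gamma_0}$ for all $i\in[t_0,t)$. The choice $t_0=t$ always qualifies. For $t_0\le r\le t$, define

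$$
Z_r=\sum_{i=r}^{t-1}(d_i+\alpha_i\hat v_i\bar\xi_i),\qquad X=\sum_{i=t_0}^{t-1}\chi_i\xi_i.
$$

Clipping lowers $S$ only at a step ending with $x=1$ or $w=1$, and there $S\ge1$. Considering the last such step, if any, gives

$$
S_t\ge\min\big\{S_{t_0}+Z_{t_0},\ 1+\min_rZ_r\big\}. \tag{20}
$$

By (15), (19) and Doob's inequality, with $C$ independent of $\Gamma_0,\tau,\delta$,

$$
\mathbb E_{t_0}\max_r(-Z_r)\le C\sqrt{\Gamma_0},\qquad
\mathbb E_{t_0}(X-Z_{t_0})_+\le C(\tau+\delta)\sqrt{\Gamma_0}.
$$

Lemma B.4 gives a constant $c_2\in(0,1)$, also independent of these three numbers, such that $\mathbb P(X\ge c_2\sqrt{\Gamma_0})\ge c_2$ whenever $\Gamma\ge\Gamma_0/2$. By Markov's inequality, we can fix $\Gamma_0,\tau,\delta$ so that each of the events

$$
\min_rZ_r<-\tfrac12,\qquad X-Z_{t_0}>\tfrac12c_2\sqrt{\Gamma_0} \tag{21}
$$

has probability at most $c_2/4$, conditionally on the history before $t_0$. There are two cases.

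*Case 1: $t_0>1$ and $\alpha_{t_0-1}\le\tau\sqrt{\Gamma_0}$.* Minimality of $t_0$ gives $\Gamma\ge\Gamma_0/2$. With probability at least $c_2/2$, we have $X\ge c_2\sqrt{\Gamma_0}$ and neither event in (21) occurs. Then (20) and $S_{t_0}\ge0$ give $S_t\ge c_2\sqrt{\Gamma_0}/2$.

*Case 2: $t_0=1$ or $\alpha_{t_0-1}>\tau\sqrt{\Gamma_0}$.* All step sizes before $t_0$ exceed $\tau\sqrt{\Gamma_0}$. Choose a constant $n_0$ with $\beta^{n_0}\le\frac14$, and put $n=n_0+\lceil2\kappa/(\tau\sqrt{\Gamma_0})\rceil$. With probability at least $4^{-n}$, the last $\min\{n,t_0-1\}$ values of $g_{i,3}$ before $t_0$ all equal $-1$.

On this event $w_{t_0}=1$. Indeed, if $t_0-1\le n$, then $w$ has never left $1$. Otherwise its momentum is at most $-\frac12$ after $n_0$ of these steps, and the remaining steps carry it to $1$. So $S_{t_0}\ge1$, and (20) and (21) give $S_t\ge\frac12$ with conditional probability at least $\frac34$.

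Since $S_t\ge0$, both cases give $\mathbb ES_t\ge c$. ∎
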